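\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Ps}{\mathsf{P}}
\newcommand{\Es}{\mathsf{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sh}{\hat{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\pool}{\mathrm{pool}}
\newcommand{\sep}{\mathrm{sep}}
\allowdisplaybreaks

\begin{document}

\title{Orthogonal Designs Are Exactly Optimal for Pooled Gaussian
Invariant Causal Prediction with Unknown Scale-Mixture Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fixed-design Gaussian model of invariant causal prediction
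(ICP) when neither the causal predictors nor their coefficients are
known. This is a Gaussian multiple access channel with an unknown set of
senders and unknown gains. Predictors are causal independently, and the
coefficients are independent with known laws. Suppose each law is a
normal variance--mean mixture (such as Gaussian, Laplace or Student) or
has a fixed sign. We prove that, for every design, estimator and noise
level, the probability of recovering the causal set from the pooled data
is at most the product of the single-predictor success probabilities.
Orthogonal designs attain the bound. For Gaussian coefficients, a uniform
causal set and at least as many samples per environment as predictors,
this gives the minimum error probability under a power constraint in
closed form, together with all optimal designs. For arbitrary coefficient
laws the error bound holds within a factor of two. For a common density
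that is continuous and positive at zero, we find the sample complexity
with its exact constant. With $m$ predictors and fixed power it has order
$m^2\log m$, whereas order $m^2$ suffices if the coefficients are
revealed. The main tool is an inequality for upper envelopes of Gaussian
functions, proved by Stein's method.
\end{abstract}

\section{Introduction}
\noindent Invariant causal prediction (\textsf{ICP})~\cite{peters} looks
for the predictors whose relation to a response is the same in every
environment. To study its fundamental limits, Goddard, Xiang and
Soloveychik~\cite{gxs23,gxs22} considered the model
\begin{equation}\label{eq:model}
 Y^e=X^e\gamma^*+N^e,\quad N^e\sim\Nc(0,\sigma^2I),\quad e\in\Ec,
\end{equation}
with deterministic designs $X^e\in\R^{n_e\times m}$. The task is to find
the support $S^*$ of $\gamma^*$. In~\cite{gxs23} they
read~\eqref{eq:model} as a Gaussian multiple access channel
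(\textsf{MAC}) with a shared codebook and an unknown number of senders,
and derive three lower bounds on the error probability. Two questions
remain. They ask which codes, that is, which designs, are optimal. Also,
their bounds reach the case that matters in practice, where the nonzero
coefficients are unknown, only by revealing the coefficients to the
decoder.

We address the two questions together. Let $\eps_i$ be the least error
probability for deciding whether $i\in S^*$ when all other coordinates of
$\gamma^*$ are given. Assume that the coordinates of $\gamma^*$ are
independent, and that each nonzero coefficient follows a normal
variance--mean mixture or a law of fixed sign. Our main result,
Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:main}
 \Ps\{\Sh\ne S^*\}\ \ge\ 1-\prod_{i=1}^m(1-\eps_i)
\end{equation}
for every design and every estimator. Orthogonal designs attain it.
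Correlation among the predictors therefore never helps, at any sample
size or signal-to-noise ratio (SNR). We also extend~\eqref{eq:main} to
partial recovery and find all optimal designs for Gaussian coefficients
and a uniform $S^*$. For i.i.d.\ coefficients with any density that is
continuous and positive at zero, we obtain the sharp high-SNR error
(Theorem~\ref{thm:asym}).

The closest earlier result is Mourtada's inequality
$W(A+B)\le W(A)W(B)$ for the Wills
functional~\cite[Thm.~5.2]{mourtada}, proved by Gaussian interpolation.
Here $W(A)$ is the integral of the upper envelope of the standard
Gaussian densities centered in $A$. Applied to two-point sets, it
gives~\eqref{eq:main} for \emph{known} coefficients and a uniform $S^*$,
and we claim no novelty for that case. When a coefficient of unknown sign
is integrated out, the competing densities are no longer translates of
one another and the optimal tests become two-sided. A different argument
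is then needed. The recent proof of the weak simplex
conjecture~\cite{mulgund} settles the case of one sender with a known
gain and equal-energy codewords.

In regression, orthogonal designs have long been known to minimize
estimation variance~\cite{hotelling}. For support recovery, the converses
in~\cite{wainwright,jin,scarlett} concern random designs, and the exact
risks in~\cite{butucea} concern the sequence model, which is already
orthogonal. Stallrich et al.~\cite{stallrich} optimize designs for sign
recovery by one estimator, the lasso, at a fixed support size. Under
their criterion, orthogonal designs are suboptimal when the signs are
known. We know of no earlier proof of~\eqref{eq:main} for Gaussian
coefficients.

\section{Problem Formulation}
Write $\gamma_i^*=w_i\mathbf 1\{i\in S^*\}$. Index $i$ belongs to $S^*$
with probability $\rho_i\in(0,1)$, and $w_i$ has law $\nu_i$ with
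$\nu_i(\{0\})=0$. The inclusion events, the coefficients and the noise
vectors are all independent. The vector $\gamma^*$ is drawn once and is
shared by the environments. An estimator may use the designs, $\sigma$,
$\rho_i$ and $\nu_i$, but it does not see $w$. Taking $\rho_i=1/2$ gives
the uniform support of~\cite{gxs23}.

We consider two error probabilities,
\begin{align*}
 P_{\pool}&=\Ps\{\Sh\ne S^*\},\\
 P_{\sep}&=\Ps\{\Sh_e\ne S^*\text{ for some }e\in\Ec\},
\end{align*}
where $\Sh$ uses all the data and $\Sh_e$ uses only $Y^e$. The second is
the criterion of~\cite{gxs23}. Both are governed by a single regression
\begin{equation}\label{eq:one}
 Y=X\gamma^*+N,\qquad X=[x_1,\dots,x_m]\in\R^{n\times m}.
\end{equation}
For $P_{\pool}$ we stack the environments. For $P_{\sep}$ we take $X=X^e$
and use $P_{\sep}\ge\max_e\Ps\{\Sh_e\ne S^*\}$, as in~\cite{gxs23}.

Let $\ph_v$ be the density of $\Nc(0,v)$, let $\ph=\ph_1$, and let $\Phi$
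be the standard normal distribution function. Throughout,
$Z\sim\Nc(0,1)$, logarithms are natural, and $\Nc(a,0)$ is the point mass
$\delta_a$. For~\eqref{eq:one}, put $s_i=\|x_i\|^2/\sigma^2$ and let
$\tilde\nu_i$ be the law of $\sqrt{s_i}\,w_i$. The single-predictor error
is
\begin{equation}\label{eq:eps}
 \eps_i=\int_\R\min\{(1-\rho_i)\ph,\ \rho_i\,\tilde\nu_i*\ph\}.
\end{equation}

\subsection{Assumptions on the Coefficients}
Our exact results cover two types of laws, and different coefficients may
have different types.

\noindent\underline{\bf Type A (normal variance--mean mixture):}
$w=\theta\tau+\sqrt\tau Z$, where $\theta\in\R$ is fixed and $\tau>0$ is
any random variable independent of $Z$~\cite{bks}. Every nondegenerate
Gaussian law is of this type. With $\theta=0$ we get the normal scale
mixtures~\cite{andrews}, which include the centered Laplace, logistic,
Student and Cauchy laws.

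\noindent\underline{\bf Type B (fixed sign):} $w>0$ almost surely, or
$w<0$ almost surely. This includes known coefficients and every law on
the range $[0.5,1.5]$ used in the simulations of~\cite{gxs23}.

Both types are preserved when $w$ is multiplied by a positive constant.

\begin{remark}
We do not prove~\eqref{eq:main} for all laws. For $w_i$ uniform on
$\{-1,1\}$, for instance, we obtain it only within a factor of two. Our
lower bounds hold for every $n$, but we do not determine the best design
when $n<m$. As in~\cite{gxs23}, the design is deterministic, so
predictors that are effects of the response lie outside the model.
\end{remark}

\subsection{\textsf{ICP} vs.\ Gaussian \textsf{MAC} with Unknown Gains}
In~\eqref{eq:one}, sender $i$ either stays silent or transmits $x_i$
through the unknown gain $w_i$. Revealing the other senders gives the
classical single-user bound $\max_i\eps_i$~\cite{verdu}. These $m$
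genie-aided tests cannot be treated as independent, because they share
the noise. Suppose, for example, that all columns and all priors
coincide. The tests are then conditionally i.i.d.\ given $N$, and by
Jensen's inequality they all succeed with probability \emph{at least}
$(1-\eps_1)^m$. Correlation thus makes errors coincide, and a proof
of~\eqref{eq:main} must show that the loss from interference always
offsets this gain.

We describe a sender by a \emph{pair} $\mu=(\mu^0,\mu^1)$ of finite
measures on $\R$. Its \emph{value} is
\[
 v(\mu)=\int_\R\max\{\mu^0*\ph,\ \mu^1*\ph\}.
\]
Fix unit vectors $u_1,\dots,u_m\in\R^n$, and let $\ph^{(n)}$ be the
standard Gaussian density on $\R^n$. For $b\in\{0,1\}^m$ define
\begin{align}
 f_b(y)&=\int\ph^{(n)}\Bigl(y-\sum_ia_iu_i\Bigr)
          \prod_i\mu_i^{b_i}(da_i),\label{eq:fb}\\
 V(\mu_1,\dots,\mu_m)&=\int_{\R^n}\max_bf_b(y)\,dy.\notag
\end{align}
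Take $u_i=x_i/\|x_i\|$ (any unit vector if $x_i=0$) and
\begin{equation}\label{eq:pair}
 \mu_i=\bigl((1-\rho_i)\delta_0,\ \rho_i\tilde\nu_i\bigr).
\end{equation}
Then $f_b$ is the joint density of $Y/\sigma$ and the event that $S^*$
has indicator vector $b$. Hence $V$ is the largest success probability of
any estimator, and $v(\mu_i)=1-\eps_i$.

\section{Lower Bounds on Error Probability}
All our bounds come from one inequality. Call a pair \emph{elementary} if
it has the form $(c_0\delta_{a_0},\,c_1\Nc(a_1,\tau))$ with
$c_0,c_1,\tau\ge0$. Call it \emph{proper} if, in addition, $c_1,\tau>0$
and $\mu^0*\ph>\mu^1*\ph$ at some point.

\begin{proposition}\label{prop:core}
For elementary pairs and arbitrary unit vectors,
\[
 V(\mu_1,\dots,\mu_m)\le\prod_{i=1}^mv(\mu_i).
\]
If all pairs are proper and the $u_i$ are not mutually orthogonal, the
inequality is strict.
\end{proposition}

The proof is in the Appendix. To reach other laws, define a \emph{cover}
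of a pair $\mu$ to be a measurable family of elementary pairs
$\mu_\omega$, together with a finite measure $\Lambda$, such that
$\mu^b\le\int\mu^b_\omega\,\Lambda(d\omega)$ for $b=0,1$. Its \emph{cost}
is $\int v(\mu_\omega)\,\Lambda(d\omega)$. The function $f_b$ is monotone
and linear in each measure, and a maximum of integrals is at most the
integral of the maximum. So if each $\mu_i$ has a cover of cost
$\bar v_i$, then
\begin{equation}\label{eq:cover}
 V\le\int V(\mu_{1,\omega_1},\dots,\mu_{m,\omega_m})
   \prod_i\Lambda_i(d\omega_i)\le\prod_i\bar v_i .
\end{equation}
For laws of Type A or B, a cover can be chosen without any loss.

\begin{lemma}\label{lem:split}
Let $\nu$ be of Type A or B and let $c_0,c_1\ge0$. The pair
$\mu=(c_0\delta_0,c_1\nu)$ has a cover of cost $v(\mu)$. If $\nu$ is of
Type A, $c_1>0$, and $c_0\ph>c_1\nu*\ph$ somewhere, then all pairs in
this cover are proper.
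\end{lemma}
\begin{proof}
If $c_0c_1=0$, cover $\mu$ by point masses. Otherwise write
$\nu=\int\nu_\omega\Lambda(d\omega)$, with
$\nu_\omega=\Nc(\theta\omega,\omega)$ for Type A and
$\nu_\omega=\delta_\omega$ for Type B. After a reflection if necessary,
$\omega>0$ in both cases. Put $L_\omega=(\nu_\omega*\ph)/\ph$. Up to a
factor that does not depend on $y$, $L_\omega(y)$ equals
\[
 \exp\Bigl(\frac{\omega(y+\theta)^2}{2(1+\omega)}\Bigr)
 \quad\text{or}\quad e^{\omega y},
\]
respectively. Thus all the $L_\omega$ are strictly increasing functions
of one statistic, $|y+\theta|$ or $y$. So is the continuous function
$L=(\nu*\ph)/\ph=\int L_\omega\,d\Lambda$. It is unbounded, and for
Type B it tends to $0$ as $y\to-\infty$.

Choose $y_0$ with $c_1L(y_0)=c_0$ if such a point exists. If none exists,
then $\nu$ is of Type A and $c_1L>c_0$ everywhere, and we set
$y_0=-\theta$. Let $c_\omega=c_0L_\omega(y_0)/L(y_0)$. Then
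$\int c_\omega\,d\Lambda=c_0$, so the pairs
$(c_\omega\delta_0,c_1\nu_\omega)$ cover $\mu$. At every $y$, the sign of
$c_1L_\omega(y)-c_\omega$ is that of $c_1L(y)-c_0$. This gives the last
assertion, and it also gives
\[
 \int\max\{c_\omega,c_1L_\omega(y)\}\,\Lambda(d\omega)
 =\max\{c_0,c_1L(y)\}.
\]
Multiplying by $\ph(y)$ and integrating shows that the cost is $v(\mu)$.
\end{proof}

\smallskip
\noindent\underline{\bf Bound I (design dependent bound):} The first
bound depends on the design only through its column norms.

\begin{theorem}\label{thm:main}
In model~\eqref{eq:one}, let each $\nu_i$ be of Type A or B. For all $n$,
$m$, $\sigma$ and $X$, every estimator satisfies
\[
 \Ps\{\Sh\ne S^*\}\ge1-\prod_{i=1}^m(1-\eps_i).
\]
The bound is attained if the columns of $X$ are orthogonal. If every
$\nu_i$ is of Type A, every $\rho_i\le1/2$, and no column is zero, then
it is attained only in that case.
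\end{theorem}
\begin{proof}
If $x_i\ne0$, Lemma~\ref{lem:split} gives a cover of~\eqref{eq:pair} with
cost $1-\eps_i$. If $x_i=0$, the pair is already elementary. The bound
now follows from~\eqref{eq:cover}.

For orthogonal columns, the statistics
$T_i=u_i^\top Y/\sigma=\sqrt{s_i}\gamma_i^*+Z_i$ of the nonzero columns
have independent standard normal noises $Z_i$. Apply the Bayes test to
each $T_i$, and decide by the prior for a zero column. The resulting
errors are independent and have probabilities $\eps_i$.

Under the last set of assumptions, $\tilde\nu_i*\ph$ is a probability
density different from $\ph$. Since $\rho_i\le1/2$, we have
$(1-\rho_i)\ph>\rho_i\tilde\nu_i*\ph$ somewhere, so all pairs in the
covers are proper. If the columns are not orthogonal,
Proposition~\ref{prop:core} is strict for every
$(\omega_1,\dots,\omega_m)$. The second inequality in~\eqref{eq:cover} is
then strict.
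\end{proof}

The same argument controls the numbers of false and missed discoveries.
For $\alpha,\beta\in[0,1]$ put
\[
 \eps_i(\alpha,\beta)=\int\min\{(1-\alpha)(1-\rho_i)\ph,\,
 (1-\beta)\rho_i\tilde\nu_i*\ph\}.
\]

\begin{corollary}\label{cor:partial}
Let each $\nu_i$ be of Type A or B, and let $0^0=1$. For every design and
every estimator,
\begin{equation}\label{eq:gf}
 \Es\bigl[\alpha^{|\Sh\setminus S^*|}\beta^{|S^*\setminus\Sh|}\bigr]
 \le\prod_{i=1}^m\bigl(1-\eps_i(\alpha,\beta)\bigr),
\end{equation}
and the bound is attained for orthogonal columns. In particular, if
$0<k<M:=\sum_i\eps_i$, then
\[
 \Ps\{|\Sh\triangle S^*|\le k\}\le\exp\bigl(k-M+k\log(M/k)\bigr).
\]
\end{corollary}
\begin{proof}
Let $\kappa_i=\alpha(1-\rho_i)\delta_0+\beta\rho_i\tilde\nu_i$ and
\[
 \mu_i=(\kappa_i,\kappa_i)+
 \bigl((1-\alpha)(1-\rho_i)\delta_0,\,(1-\beta)\rho_i\tilde\nu_i\bigr).
\]
If the estimator outputs the indicator vector $b(y)$ when $Y/\sigma=y$,
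the left side of~\eqref{eq:gf} equals $\int f_{b(y)}(y)\,dy$. Its maximum
is therefore $V(\mu_1,\dots,\mu_m)$. Cover the first summand of $\mu_i$
by the pairs $(\delta_a,\delta_a)$ with $\Lambda=\kappa_i$, and cover the
second as in Theorem~\ref{thm:main}. The total cost is
$v(\mu_i)=1-\eps_i(\alpha,\beta)$. For orthogonal columns, coordinatewise
Bayes rules attain the product. For the last claim take
$\alpha=\beta=k/M$, note that $\eps_i(\alpha,\alpha)=(1-\alpha)\eps_i$,
and apply Markov's inequality.
\end{proof}

With $\alpha=0$, the expectation in~\eqref{eq:gf} is restricted to the
event $\Sh\subseteq S^*$, which is the event that the original
\textsf{ICP} procedure~\cite{peters} is built to ensure.

\smallskip
\noindent\underline{\bf Bound II (under power constraint):} Since $w$ is
unknown, we place the constraint on the design alone:
\begin{equation}\label{eq:power}
 \sum_{i=1}^m\|x_i^e\|^2\le mn_eP_e,\qquad e\in\Ec,
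\end{equation}
with $P_e>0$. When $\Es w_i^2=1$, this is the total power constraint
of~\cite{gxs23} averaged over $w$. Put
\[
 s_{\pool}=\sum_e\frac{n_eP_e}{\sigma^2},\qquad
 s_{\sep}=\min_e\frac{n_eP_e}{\sigma^2}.
\]
For $s>0$, let $r_s=\sqrt{\log(1+s)/s}$ and
\[
 G(s)=\tfrac12+\Phi\bigl(r_s\sqrt{1+s}\bigr)-\Phi(r_s).
\]

\begin{proposition}\label{prop:gauss}
Let $S^*$ be uniform and $w_i\sim\Nc(0,1)$. Under~\eqref{eq:power},
\[
 P_{\pool}\ge1-G(s_{\pool})^m,\qquad P_{\sep}\ge1-G(s_{\sep})^m .
\]
A design attains the first bound if and only if
$\sum_e(X^e)^\top X^e=\sigma^2s_{\pool}I$. Such designs exist whenever
$n_e\ge m$ for all $e$.
\end{proposition}
\begin{proof}
The densities $\ph$ and $\ph_{1+s}$ cross at $\pm r_s\sqrt{1+s}$. Hence
$1-\eps_i=G(s_i)$, with $G(0)=1/2$ by continuity, and
\[
 G(s)=\max_{t\ge0}\bigl\{\tfrac12+\Phi(t)-\Phi(t/\sqrt{1+s})\bigr\}.
\]
Differentiating at the maximizer gives $G'(s)=r_s\ph(r_s)/(2(1+s))$. Now
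$r_s\in(0,1)$ decreases in $s$, and $r\ph(r)$ increases on $(0,1)$. So
$G$ is strictly increasing and strictly concave. If $\sum_is_i\le ms$,
then $\prod_iG(s_i)\le G(s)^m$, with equality only if every $s_i=s$. Both
bounds and the equality condition now follow from
Theorem~\ref{thm:main}. When $n_e\ge m$ we may take
$(X^e)^\top X^e=n_eP_eI$.
\end{proof}

In particular, the simplex design examined in~\cite{gxs23} falls short of
this optimum at every SNR.

\smallskip
\noindent\underline{\bf Bound III (general coefficient laws):} Outside
Types A and B, we use covers that lose a controlled amount.

\begin{proposition}\label{prop:half}
For arbitrary laws $\nu_i$, the pair~\eqref{eq:pair} has a cover of cost
at most $1-\eps_i/2$. Consequently, every estimator satisfies
\[
 \Ps\{\Sh\ne S^*\}\ge1-\prod_i\Bigl(1-\frac{\eps_i}2\Bigr)
 \ge\frac12\Bigl(1-\prod_i(1-\eps_i)\Bigr).
\]
\end{proposition}
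\begin{proof}
We may assume $x_i\ne0$. Let $\tilde\nu_i^\pm$ be the restrictions of
$\tilde\nu_i$ to the two half-lines. Apply Lemma~\ref{lem:split} to the
two pairs $(\frac12(1-\rho_i)\delta_0,\rho_i\tilde\nu_i^\pm)$. The total
cost is at most $1-\eps_i/2$, because for $a,b,c\ge0$,
\[
 \min\{a/2,b\}+\min\{a/2,c\}\ge\tfrac12\min\{a,b+c\}.
\]
The first inequality now follows from~\eqref{eq:cover}. The second holds
because $z\mapsto\prod_i(1-z\eps_i)$ is convex on $[0,1]$.
\end{proof}

Proposition~\ref{prop:half} and the Type B case of
Theorem~\ref{thm:main} use Proposition~\ref{prop:core} only with
$\tau=0$, where it is a weighted form of Mourtada's inequality for
two-point sets. The case $\tau>0$ lets us remove the factor of two at
high SNR for laws with a density at zero.

\begin{proposition}\label{prop:density}
Let $\rho_i=\rho$ for all $i$, and let the $w_i$ have a common density
$p$ that is continuous and positive at $0$. Put
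\[
 \lambda(s)=2\rho\,p(0)\sqrt{(\log s)/s}.
\]
If $\sum_is_i\le ms$ in~\eqref{eq:one}, then every estimator satisfies
\[
 \Ps\{\Sh=S^*\}\le\exp\{-(1-o(1))\,m\lambda(s)\}.
\]
The term $o(1)$ vanishes as $s\to\infty$ and does not depend on $m$, $n$
or $X$.
\end{proposition}

The proof is in the Appendix.

\section{Algorithms and Sample Complexity}
\subsection{Algorithm}
On an orthogonal design with nonzero columns, the optimal estimator has
two steps.
\begin{enumerate}
\item Compute $T_i=x_i^\top Y/(\sigma\|x_i\|)$ for each $i$.
\item Include $i$ in $\Sh$ if
$\rho_i(\tilde\nu_i*\ph)(T_i)>(1-\rho_i)\ph(T_i)$.
\end{enumerate}
This takes $O(nm)$ operations and $m$ scalar tests. For laws of Type A or
B, Theorem~\ref{thm:main} shows that no search over the $2^m$ subsets, on
any design with the same column norms, has a smaller error probability.

\subsection{Optimal Error at High SNR}
A fixed threshold in the second step matches
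Proposition~\ref{prop:density} under both error criteria.

\begin{theorem}\label{thm:asym}
Fix the number of environments, and fix $\rho$ and $p$ as in
Proposition~\ref{prop:density}. Suppose $n_e\ge m$ for all $e$. Let
$P^*_{\pool}$ and $P^*_{\sep}$ be the infima of the error probabilities
over all estimators and all designs obeying~\eqref{eq:power}. Then
\begin{align*}
 -\log(1-P^*_{\pool})&=(1+o(1))\,m\lambda(s_{\pool}),\\
 -\log(1-P^*_{\sep})&=(1+o(1))\,m\lambda(s_{\sep}),
\end{align*}
as $s_{\pool}\to\infty$ and $s_{\sep}\to\infty$, respectively, uniformly
in $m$ and the $n_e$.
\end{theorem}
\begin{proof}
The lower bounds are Proposition~\ref{prop:density}, applied to the
stacked data or to the weakest environment.

For the upper bound on $P_{\sep}^*$, put $s=s_{\sep}$ and
$t=\sqrt{\log s}$. In every environment use orthogonal columns of squared
norm $\sigma^2s$. Then $T_i^e=\sqrt s\gamma_i^*+Z_i^e$ with independent
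standard normal $Z_i^e$. Include $i$ in $\Sh_e$ when $|T_i^e|>t$.

A noncausal index is included in some environment with probability at
most $|\Ec|e^{-t^2/2}=o(\lambda(s))$. A causal index is missed in some
environment only if $\sqrt s|w_i|\le t+U$, where $U=\max_e|Z_i^e|$. By
continuity of $p$ at $0$, this has probability at most
\[
 (2+o(1))\,p(0)\,\frac{t+\Es U}{\sqrt s}+\Ps\{U>\log s\},
\]
which equals $(1+o(1))\lambda(s)/\rho$. Each index therefore causes an
error with probability at most $(1+o(1))\lambda(s)$, and these events are
independent across indices. This proves the second formula.

For the first formula take $(X^e)^\top X^e=n_eP_eI$ and apply the same
test once, to the stacked data.
\end{proof}

\subsection{Comparison with Known Coefficient Settings}
\begin{corollary}\label{cor:n}
Let $S^*$ be uniform, let $p$ be as in Proposition~\ref{prop:density},
and let $n_e=n$ and $P_e=P$ for all $e$. Fix $|\Ec|$, $P$, $\sigma$ and
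$\delta\in(0,1)$. As $m\to\infty$, the least $n$ for which some design
obeying~\eqref{eq:power} and some estimators achieve $P_{\sep}\le\delta$
is
\[
 (1+o(1))\,\frac{2\sigma^2p(0)^2}{P\,\log^2(1-\delta)}\;m^2\log m .
\]
For $P_{\pool}$, this quantity is divided by $|\Ec|$.
\end{corollary}
\begin{proof}
For $n\ge m$, solve $(1+o(1))m\lambda(s)=-\log(1-\delta)$ for $s$ and
apply Theorem~\ref{thm:asym}. A design with $n<m$ can be padded with zero
rows, so it does no better than the optimum at $n=m$.
\end{proof}

Suppose instead that $w$ is revealed to the decoder. On an orthogonal
design, the midpoint test errs on one index with probability
$\Es\,\Phi(-\sqrt s|w_i|/2)=O(s^{-1/2})$, so $n=O(m^2)$ suffices. Any
lower bound obtained by revealing the coefficients therefore
underestimates the sample complexity by a factor of order at least
$\log m$.

\appendix
\subsection{Proof of Proposition~\ref{prop:core}}
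We add the senders one at a time. Along the direction of the new sender,
the densities created by the earlier senders are Gaussian functions that
are at least as wide as the noise. Lemma~\ref{lem:env} bounds the gain
from an infinitesimal sender, and Lemma~\ref{lem:add} integrates this
bound along a path on which nothing is lost.

A \emph{Gaussian function of variance $v$} is a function
$c\,\ph_v(\cdot-a)$ with $c>0$. We write $x_+=\max\{x,0\}$.

\begin{lemma}[Envelope inequality]\label{lem:env}
Let $f_1,\dots,f_J$ be Gaussian functions with variances at least
$v_0>0$. Let $h=\max_jf_j$, and let $j(y)$ be the least index attaining
the maximum at $y$. Let $\Mc f=Af''+Bf'+Cf$, where $A\ge0$ and
$B,C\in\R$. Then
\[
 \int\bigl((\Mc f_{j(y)})(y)\bigr)_+\,dy
 \le\int h\cdot\int(\Mc\ph_{v_0})_+ .
\]
\end{lemma}

The proof uses Stein's equation~\cite{stein}. Its use to compare convex
expectations with Gaussian ones is well known; see, e.g.,
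\cite{saumard}. What we need in addition is~\eqref{eq:two} below, which
controls the second-order term.

\begin{proof}
By rescaling $y$ we may take $v_0=1$. Put
\[
 q(z)=\frac{\Mc\ph(z)}{\ph(z)}=A(z^2-1)-Bz+C,\qquad\psi=q_+ .
\]
Then $\psi$ is convex, and $\int(\Mc\ph)_+=\Es\psi(Z)$.

\emph{Step 1: a probability kernel.} For a continuous function $\zeta$ of
polynomial growth, let
\begin{align*}
 g_\zeta(z)&=\frac1{\ph(z)}\int_z^\infty(\zeta-\Es\zeta(Z))\,\ph\\
 &=-\frac1{\ph(z)}\int_{-\infty}^z(\zeta-\Es\zeta(Z))\,\ph .
\end{align*}
This function is $C^1$, has polynomial growth, and satisfies
\begin{equation}\label{eq:stein}
 \zeta(z)+g_\zeta'(z)=zg_\zeta(z)+\Es\zeta(Z).
\end{equation}
Let $H_z=(z,\infty)$ for $z\ge0$ and $H_z=(-\infty,z)$ for $z<0$. The
right side of~\eqref{eq:stein} equals $\int\zeta\,dK_z$, where
\[
 K_z(dx)=\Bigl[1-\frac{|z|\Phi(-|z|)}{\ph(z)}
 +\frac{|z|}{\ph(z)}\mathbf 1_{H_z}(x)\Bigr]\ph(x)\,dx .
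\]
Since $|z|\Phi(-|z|)\le\ph(z)$, this is a probability measure. For
$\zeta(x)=x$ we have $g_\zeta=1$, and for $\zeta(x)=x^2$ we have
$g_\zeta(z)=z$. By~\eqref{eq:stein}, $K_z$ has mean $z$ and variance $1$.

Write $g=g_\psi$, so that $\psi(z)+g'(z)=\int\psi\,dK_z$. Jensen's
inequality gives $g'\ge0$. Moreover,
\begin{equation}\label{eq:two}
 \psi(z)+g'(z)\ge\Bigl(\int q\,dK_z\Bigr)_+=(q(z)+A)_+ .
\end{equation}

\emph{Step 2: a pointwise bound.} Let $k\in[0,1]$. Using convexity of
$x\mapsto x_+$, then~\eqref{eq:two}, and then~\eqref{eq:stein}, we get
\begin{align}
 &\bigl(q(z)+(1-k)A\bigr)_+\notag\\
 &\qquad\le k\psi(z)+(1-k)(q(z)+A)_+\notag\\
 &\qquad\le\psi(z)+(1-k)g'(z)\notag\\
 &\qquad=\Es\psi(Z)+zg(z)-kg'(z).\label{eq:point}
\end{align}

\emph{Step 3: integration over the envelope.} Two distinct Gaussian
functions agree at no more than two points. So there is a finite set $D$
such that $j(y)$ is constant on each interval of $\R\setminus D$. On such
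an interval $h=c\,\ph_{1/k}(\cdot-a)$ for some $k\in(0,1]$. Put
$\xi=-h'/h=k(y-a)$. Then $h''=(\xi^2-k)h$, and hence
\begin{align*}
 \Mc h&=\bigl(q(\xi)+(1-k)A\bigr)h,\\
 \bigl(g(\xi)h\bigr)'&=\bigl(kg'(\xi)-\xi g(\xi)\bigr)h .
\end{align*}
By~\eqref{eq:point}, $(\Mc h)_+\le\Es\psi(Z)\,h-(g(\xi)h)'$ on each
interval. The product $g(\xi)h$ vanishes at $\pm\infty$. Integrating and
summing over the intervals gives
\begin{align*}
 \int_{\R\setminus D}(\Mc h)_+&\le\Es\psi(Z)\int h\\
 &\quad+\sum_{y\in D}h(y)\bigl[g(\xi(y+))-g(\xi(y-))\bigr].
\end{align*}
Because $h$ is a maximum of finitely many smooth functions,
$h'(y+)\ge h'(y-)$. Thus $\xi(y+)\le\xi(y-)$. Since $g$ is nondecreasing,
every term of the sum is at most zero.
\end{proof}

\begin{lemma}[Adding one sender]\label{lem:add}
Let $f_1,\dots,f_J$ be Gaussian functions with variances at least $1$,
and let $\mu=(c_0\delta_{a_0},c_1\Nc(a,\tau))$ be an elementary pair.
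Then
\[
 \int\max_{j}\max_{b\in\{0,1\}}\,\mu^b*f_j\le v(\mu)\int\max_jf_j .
\]
The inequality is strict if $c_0,c_1,\tau>0$ and no $f_j$ equals
$\max_lf_l$ on all of $\R$.
\end{lemma}
\begin{proof}
Translating both measures, we may take $a_0=0$. For $t\in[0,1]$ put
\[
 \pi_t=\Nc(ta,t\tau),\qquad F(t)=\int\max_j\,\pi_t*f_j .
\]
Since $\max_j\pi_t*f_j\le\pi_t*\max_jf_j$, we have $F(t)\le F(0)$. This
settles the case $c_0c_1=0$. In the remaining case we normalize $c_0=1$.

For a constant $K\in\R$ define
\begin{equation}\label{eq:chi}
 \chi_t(y)=\ph(y)\exp\Bigl(\frac{t\,(\tau y^2+2ay-K)}{2(1+t\tau)}\Bigr).
\end{equation}
Completing the square gives $\chi_t=c(t)\,\pi_t*\ph$, where $c$ is smooth
and positive and $c(0)=1$. Choose $K$ so that $c(1)=c_1$. The ratio
$t/(1+t\tau)$ is increasing, so $t\mapsto\chi_t(y)$ is monotone for every
$y$. Therefore
\begin{equation}\label{eq:path}
 \int_0^1\!\!\int(\partial_t\chi_t)_+\,dy\,dt
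 =\int(\chi_1-\chi_0)_+=v(\mu)-1 .
\end{equation}

Now let $f_{j,t}=c(t)\,\pi_t*f_j$ and $h_t=\max_jf_{j,t}$. Each $f_{j,t}$
is a Gaussian function of variance at least $1+t\tau$. Both $f_{j,t}$ and
$\chi_t$ solve the equation
\[
 \partial_tf=\Mc_tf,\qquad
 \Mc_tf:=\frac\tau2f''-af'+\frac{c'(t)}{c(t)}f .
\]
For fixed $y$, the function $t\mapsto h_t(y)$ is Lipschitz. At every
$t\in(0,1)$ where it is differentiable, its derivative equals
$(\Mc_tf_{j,t})(y)$ for each maximizing $j$. Let $j(t,y)$ be the least
maximizing index. Tonelli's theorem and Lemma~\ref{lem:env} with
$v_0=1+t\tau$ give
\begin{align}
 \int(h_1-h_0)_+
 &\le\int_0^1\!\!\int\bigl((\Mc_tf_{j(t,y),t})(y)\bigr)_+dy\,dt\notag\\
 &\le\int_0^1c(t)F(t)\int(\Mc_t\ph_{1+t\tau})_+\,dy\,dt\notag\\
 &=\int_0^1F(t)\int(\partial_t\chi_t)_+\,dy\,dt .\label{eq:flow}
\end{align}
The last step uses that $\chi_t$ is a translate of $c(t)\ph_{1+t\tau}$.
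By $F(t)\le F(0)$ and~\eqref{eq:path}, the right side is at most
$F(0)(v(\mu)-1)$. The left side of the lemma equals
$\int\max\{h_0,h_1\}=F(0)+\int(h_1-h_0)_+$, so the inequality follows.

Under the additional assumptions, $\pi_t$ has a positive density for
$t>0$. Then $\pi_t*f_j<\pi_t*\max_lf_l$ everywhere for each $j$, and so
$F(t)<F(0)$. Also $\int(\partial_t\chi_t)_+\,dy>0$ by~\eqref{eq:chi}.
Hence the right side of~\eqref{eq:flow} is strictly less than
$F(0)(v(\mu)-1)$.
\end{proof}

We can now prove Proposition~\ref{prop:core}. Let
$V_k=V(\mu_1,\dots,\mu_k)$ and $V_0=1$. It suffices to show that
\begin{equation}\label{eq:step}
 V_k\le v(\mu_k)\,V_{k-1},\qquad k=1,\dots,m .
\end{equation}
For $b\in\{0,1\}^{k-1}$, define $f_b$ by~\eqref{eq:fb} using the first
$k-1$ senders. Each $f_b$ is a nonnegative multiple of a Gaussian density
whose covariance $\Sigma_b$ satisfies $\Sigma_b\succeq I$. Discard those
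that vanish; if all of them vanish, \eqref{eq:step} is trivial.

Fix $z\perp u_k$. Then $y\mapsto f_b(z+yu_k)$ is a Gaussian function on
$\R$ with variance $1/(u_k^\top\Sigma_b^{-1}u_k)\ge1$. Adding sender $k$
convolves this function with $\mu_k^0$ or with $\mu_k^1$. Applying
Lemma~\ref{lem:add} for each $z$ and integrating over $z\in u_k^\perp$
gives~\eqref{eq:step}.

For strictness, let all pairs be proper, so that every $v(\mu_i)>0$. The
set $I_i=\{\mu_i^0*\ph>\mu_i^1*\ph\}$ is a nonempty bounded open
interval, and $\mu_i^0*\ph<\mu_i^1*\ph$ outside its closure. Let $k$ be
the least index such that $u_k^\top u_l\ne0$ for some $l<k$. Then
$u_1,\dots,u_{k-1}$ are orthonormal, and so
\[
 f_b(x)=\ph^{(n)}(x)\prod_{i<k}
 \frac{(\mu_i^{b_i}*\ph)(u_i^\top x)}{\ph(u_i^\top x)},\qquad x\in\R^n .
\]
Thus $b=0$ is the unique maximizer on the nonempty open set
$O=\{x:u_i^\top x\in I_i\text{ for all }i<k\}$. It is not a maximizer
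when $u_l^\top x$ lies outside the closure of $I_l$. Every line in
direction $u_k$ that meets $O$ contains points of both kinds, so no
single $f_b$ is maximal along the whole line. These lines correspond to a
set of $z\in u_k^\perp$ of positive measure, and Lemma~\ref{lem:add} is
strict on each of them. Hence~\eqref{eq:step} is strict at this $k$, and
$V_m<\prod_iv(\mu_i)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:density}}
Let $\nu$ be the law with density $p$, and fix $\eta\in(0,1/3)$. Choose
$a>0$ such that $p\ge(1-\eta)p(0)$ on $[-a,a]$. Consider a column with
$s_i=r$, where $r$ is large. Put $d=1/\log r$ and
\[
 \kappa(dw)=(1-\eta)\,p(0)\,e^{-w^2/(2d^2)}\,dw .
\]
The measure $\nu'=\nu-\kappa|_{[-a,a]}$ is nonnegative, and
$\nu\le\kappa+\nu'$. Let $\tilde\kappa$ and $\tilde\nu'$ be the images of
$\kappa$ and $\nu'$ under $w\mapsto\sqrt r\,w$. We cover~\eqref{eq:pair}
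by the elementary pair $((1-\rho)\delta_0,\rho\tilde\kappa)$, together
with the pairs $(0,\delta_x)$ weighted by $\rho\tilde\nu'(dx)$. The cost
is
\begin{equation}\label{eq:cost}
 1+\rho\,\kappa(\{|w|>a\})
 -\int\min\{(1-\rho)\ph,\ \rho\,\tilde\kappa*\ph\}.
\end{equation}
The middle term is $O(e^{-a^2(\log r)^2/2})=o(\lambda(r))$. Uniformly on
$|y|\le(1-\eta)\sqrt{\log r}$,
\begin{align*}
 (\tilde\kappa*\ph)(y)
 &=\frac{(1-\eta)p(0)\,d}{\sqrt{1+rd^2}}\,e^{-y^2/(2+2rd^2)}\\
 &=(1+o(1))\frac{(1-\eta)p(0)}{\sqrt r}.
\end{align*}
On the same interval $\ph(y)\ge r^{-(1-\eta)^2/2}/\sqrt{2\pi}$, which is
of larger order. The integral in~\eqref{eq:cost} is therefore at least
$(1-o(1))(1-\eta)^2\lambda(r)$. So there is $r_0\ge e^2$ such that the
cost is at most $1-(1-3\eta)\lambda(r)$ for all $r\ge r_0$.

For $r\in[0,r_0]$, the quantity~\eqref{eq:eps} is positive and continuous
in $r$. Proposition~\ref{prop:half} then gives a cover of cost at most
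$1-c$, where $c>0$ depends only on $\eta$, $\rho$ and $p$. Define
$\ell(r)=c$ for $r<r_0$ and $\ell(r)=(1-3\eta)\lambda(r)$ for $r\ge r_0$.
By~\eqref{eq:cover},
\[
 \Ps\{\Sh=S^*\}\le\exp\Bigl(-\sum_i\ell(s_i)\Bigr).
\]

It remains to allow for unequal column norms. We have
\[
 (\log\lambda)'(r)=-\frac{1-1/\log r}{2r},
\]
which is negative and increasing on $[e^2,\infty)$. So $\lambda$ is
decreasing and convex there. For $s\ge r_0$, its tangent line at $s$ lies
below $\lambda$ on $[r_0,\infty)$. On $[0,r_0]$ the tangent line is at
most $\lambda(s)+s|\lambda'(s)|\le\frac32\lambda(s)$, which is less than
$c$ for large $s$. For such $s$,
\[
 \ell(r)\ge(1-3\eta)\bigl[\lambda(s)+\lambda'(s)(r-s)\bigr]
 \quad\text{for all }r\ge0 .
\]
Since $\lambda'(s)<0$ and $\sum_is_i\le ms$, summing over $r=s_i$ gives
$\sum_i\ell(s_i)\ge(1-3\eta)m\lambda(s)$. The required size of $s$
depends only on $\eta$, $\rho$ and $p$, and $\eta$ was arbitrary.
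\hfill$\square$

\end{document}
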